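# Costly Measurements Beyond Quadratic Costs: Sharp Bounds on the Price of a Fixed Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far the optimality of state-independent measurement times in Linear-Quadratic-Gaussian (LQG) control extends to other costs. We take a linear plant that starts at the origin and has $n$ states and inputs in total. Measurements are perfect but costly, and the stage cost is the square of an arbitrary seminorm. For fixed $\kappa>1$, we determine how many times more (discounted) measurements a fixed schedule needs, in the worst case, to come within a factor $\kappa$ of the discounted control cost of an adaptive strategy. For Gaussian noise the answer is $n^{1/\kappa+o(1)}$. Over all i.i.d. noise with zero mean and finite variance, it is $\Theta(n^{1/m})$ when $m^2<\kappa<(m+1)^2$ for an integer $m\ge1$. The same exponents govern evenly spaced measurements under the average cost, for stabilizable plants and squared-norm costs. If any even convex stage cost is allowed, the loss in total cost is unbounded, already with two states and Gaussian noise.

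## I. Introduction

A controller that pays for each look at the state must decide when to look. It can fix the times in advance, so that the sensor and the channel can be reserved. It can also choose each time from the measurements received so far. Huang and Zhu [1] showed that the second option gains nothing in discounted LQG control: an optimal controller measures periodically, whatever it sees. They attribute this to the linear dynamics and the Gaussian noise [1, Remark 3].

Their cost is also quadratic, and many specifications are not. The largest error among several outputs and the worst accumulated error in a recent window are seminorms of a suitably augmented state, but not Euclidean ones. Does a fixed schedule remain nearly optimal for such costs, and does Gaussian noise help?

To answer this, we keep the dynamics and the measurement model of [1] and let the stage cost be any squared seminorm. We allow a fixed schedule $\kappa$ times the control cost of an adaptive strategy, and ask how many more measurements it needs.

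### A. Related Works

The timing of measurements in linear-quadratic control goes back to Kushner [2] and Meier, Peschon and Dressler [3]. Dance and Silander [4] solve a scalar problem with noisy measurements. The works closest to ours are [1] and two later papers of Antunes and Hespanha. They show that even spacing is optimal among periodic patterns with integer mean interval under the $h_2$ and $h_\infty$ criteria [5]. They also show that event triggering cannot improve both the $\ell_2$ gain and the rate of optimal periodic control [6]. All these results use quadratic forms.

A second line of work treats costly observations of general Markov processes, where the timing may depend on the state [8]–[10]. It provides dynamic programming equations, structural results and algorithms. Maynard-Zhang et al. [11] bound gaps between open-loop, certainty-equivalent and optimal control under action-dependent observations. Event triggering [7] differs from our setting, because its sensor watches the state for free. We know of no earlier bound on the loss of a fixed measurement schedule for general norm costs.

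In information-based complexity, adaptive measurement gives little benefit for linear problems with a Gaussian prior, even for general norms [12]. Our lower bound shows that this changes when a controller acts between measurements.

We use John's theorem [13] and Nelson's hypercontractive inequality [14]. We iterate the latter along a filtration, in the spirit of Neveu [15]. Replacing noise by independent copies and stopping a sum at a threshold are familiar from decoupling theory [16].

### B. Contributions

We determine the worst-case factor by which a fixed schedule must increase the number of measurements. For zero initial state, fixed $\kappa>1$ and $n\to\infty$, it is as follows.

| Stage cost | Gaussian noise | All centered i.i.d. noise of finite variance |
|---|---|---|
| Quadratic | bounded in $n$ | bounded in $n$ |
| Squared seminorm (Theorem 2) | $n^{1/\kappa+o(1)}$ | $\Theta(n^{1/m})$ if $m^2<\kappa<(m+1)^2$ |

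Linearity and Gaussian noise therefore do not make a fixed schedule optimal. Gaussian noise does lower the exponent, from $1/\lfloor\sqrt\kappa\rfloor$ to $1/\kappa$.

When measurements are priced into one total cost, as in [1], the worst-case loss over all noise laws is $\Theta((\ln n/\ln\ln n)^2)$. For Gaussian noise it lies between $\Omega(\sqrt{\ln n})$ and $O(\ln n/\ln\ln n)$. We do not close this last gap.

**Organization.** Section II defines the problem. Section III states the bounds, and Section IV gives the extremal examples. Proofs are in the Appendix.

### C. Notation

A prime denotes transposition, and $|\cdot|$ is the Euclidean or Frobenius norm. For the seminorm $\|\cdot\|$ in the cost, $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. We write $w_{<t}=(w_0,\dots,w_{t-1})$ and $y_+=\max\{y,0\}$.

## II. Formulation

The plant is
$$x_{t+1}=Ax_t+Bu_t+Cw_t,\qquad x_0=0,\tag{1}$$
with $x_t\in\mathbb R^q$ and $u_t\in\mathbb R^p$. The $w_t$ are i.i.d. with zero mean and identity covariance. Other covariances are absorbed into $C$. Put $z_t=(x_t,u_t)$ and $n=q+p$.

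A *strategy* $\pi$ has a random seed independent of the noise. At each $t\ge1$ it chooses $i_t\in\{0,1\}$ from the seed and the earlier measurements, and it sees $x_t$ if $i_t=1$. At each $t\ge0$ it chooses a square-integrable $u_t$ from the seed and the measurements up to time $t$. A strategy is *scheduled* if $(i_t)$ is deterministic. Its controls may still be nonlinear.

For a seminorm $\|\cdot\|$ on $\mathbb R^n$, a discount $\beta\in(0,1)$ and a price $O\ge0$, let
$$J(\pi)=\sum_{t\ge0}\beta^t\,\mathbb E\|z_t\|^2,\qquad N(\pi)=\sum_{t\ge1}\beta^t\,\mathbb E i_t,\qquad F(\pi)=J(\pi)+O\,N(\pi).$$
The cost in [1] is $F$ with $\|z\|^2=x'Qx+u'Ru$.

Let $M_{\rm all}(n,\kappa)$ be the infimum of the numbers $M$ with the following property. In every problem of dimension at most $n$, for every strategy $\pi$, some scheduled $\sigma$ satisfies
$$J(\sigma)\le\kappa J(\pi),\qquad N(\sigma)\le M\,N(\pi).$$
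Let $\mathcal R_{\rm all}(n)$ be the least $\mathcal R$ such that $\inf_{\sigma\text{ scheduled}}F(\sigma)\le\mathcal R\inf_\pi F(\pi)$ in all these problems. Define $M_{\rm G}$ and $\mathcal R_{\rm G}$ in the same way for Gaussian noise.

## III. Theoretical Analysis

We first convert any strategy into a scheduled one. We then give a plant on which the conversion cannot be substantially improved.

### A. Grids and an Equivalent Representation

A *grid* is a deterministic sequence $0=t_0<t_1<\cdots$, which may end with $\infty$. Its $k$th *block* is $[t_k,t_{k+1})$.

**Lemma 1.** *Let the initial state be deterministic. Suppose that, for every $t$ in block $k$, the control $u_t$ is a square-integrable function of $w_{<t_k}$. Then some scheduled strategy that measures at $t_1,t_2,\dots$ produces the same law of $z_t$ for every $t$.*

*Proof.* See Appendix A.

Given $\pi$, let $\theta_k=1$ if it makes no measurement strictly between $t_k$ and $t_{k+1}$, and $\theta_k=0$ otherwise. When $\theta_k=1$ we call $\pi$ *quiet* in block $k$. Until a new measurement arrives, all decisions are determined by the data available at $t_k$. Hence:

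**(Q)** *The variables $\theta_k$ and $\theta_ku_t$, for $t$ in block $k$, are functions of the seed and $w_{<t_k}$.*

A grid is an *$\epsilon$-grid* for $\pi$ if $\mathbb P(\theta_k=0)\le\epsilon$ for all $k$. To build one, let $t_{k+1}$ be the first $t$ with $\sum_{t_k<s\le t}\mathbb E i_s\ge\epsilon$, or $\infty$ if there is none. For finite $t_{k+1}$ we have $\epsilon\beta^{t_{k+1}}\le\sum_{t_k<s\le t_{k+1}}\beta^s\mathbb E i_s$, so
$$\sum_{k\ge1}\beta^{t_k}\le N(\pi)/\epsilon.\tag{2}$$

### B. Simulating an Adaptive Strategy on a Grid

In this subsection $z_t$ is the trajectory of $\pi$. We also allow $\pi$ to start from a square-integrable $x_0$ that is a function of its seed.

The next lemma shows that it is enough to handle all but a small part of the noise.

**Lemma 2.** *Fix an $\epsilon$-grid for $\pi$ with $\epsilon<1$. Let $\bar z_t=(\bar x_t,\bar u_t)$ be square integrable, with $\bar x_0$ deterministic. Suppose that, for $t$ in block $k$,*
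$$\bar x_{t+1}=A\bar x_t+B\bar u_t+(1-\ell_k)Cw_t,$$
*where $\bar u_t$ and the scalar $\ell_k$ are functions of $w_{<t_k}$, and $\mathbb E\ell_k^2\le\delta$. Then some strategy scheduled on the grid, started at $\bar x_0$, has a trajectory with*
$$\|\tilde z_t\|_{L^2}\le\|\bar z_t\|_{L^2}+\sqrt{\frac{n\delta}{1-\epsilon}}\,\|z_t\|_{L^2}\qquad\text{for all }t.$$

*Proof.* See Appendix B.

**Theorem 1.** *Let $\kappa>1$ and choose $\epsilon$ in either of two ways.*

1. *For any noise law, take an integer $1\le m<\sqrt\kappa$ and*
$$\frac1\epsilon=\max\left\{2,\Big(\frac{2n}{(\sqrt\kappa-m)^2}\Big)^{1/m}\right\}.$$
2. *For Gaussian noise, take $\eta\in(0,\tfrac12]$ with $(1-\eta)^4\kappa\ge1$ and*
$$\frac1\epsilon=\eta^{-1/\eta}\Big(\frac{2n}{\eta^2}\Big)^{1/((1-\eta)^5\kappa)}.$$

*Then for every $\pi$ and every $\epsilon$-grid for $\pi$, some strategy scheduled on that grid satisfies*
$$\mathbb E\|\tilde z_t\|^2\le\kappa\,\mathbb E\|z_t\|^2\qquad\text{for all }t.$$
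*It starts at $\lambda\,\mathbb E x_0$ for a constant $\lambda\in[1,\sqrt\kappa]$, hence at the origin if $\pi$ does.*

*Proof.* See Appendix C.

**Remark 1.** The scheduled controller runs simulated copies of $\pi$. A quiet copy does not react to noise within its block, so it can be given the true noise after the block has ended. For general noise we need one of $m$ copies to be quiet. For Gaussian noise we use one copy whose noise is only partly correlated with the true noise. These are existence results, and we make no claim about computational efficiency.

**Remark 2.** For a quadratic cost, the proof of Lemma 2 works with $1$ in place of $n$. Taking $\bar z=0$ and $\ell_k=1$ gives the measurement factor $\kappa/(\kappa-1)$ for every dimension and noise law.

### C. A Lower Bound for Fixed Schedules

Fix integers $L,h\ge2$ and a positive multiple $S$ of $h$. Let $\xi_t\in\mathbb R^d$ be a fixed linear image of $w_{t-1}$ with a symmetric law, and let $\xi_t=0$ for $t\le0$. Consider the delay line
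$$x_t=(\xi_t,v_{t-1},\dots,v_{t-LS}),\qquad v_t=\xi_t+u_t,\tag{3}$$
with $v_t=0$ for $t<0$. It has the form (1), with $A$ nilpotent and dimension $d(LS+2)$.

Cut the window $\{t-LS,\dots,t-1\}$ into consecutive segments of length $Lh$, and split each segment by residue modulo $h$. This gives $S$ disjoint *chains*, each consisting of $L$ times $s_1<\dots<s_L$ spaced $h$ apart. Given $c_1,\dots,c_L\in\mathbb R^d$, the *score* of a chain is $\sum_j|c_j'v_{s_j}|$. Let $\|z_t\|$ be the largest score. This is a time-invariant seminorm.

Let $\Gamma$ be the expected square of the maximum of $\lceil S/2\rceil$ independent copies of the uncontrolled score $\sum_{j=1}^L|c_j'\xi_j|$.

A *flag strategy* decides whether to flag time $t$ from $\xi_{t-h},\dots,\xi_{t-(L-1)h}$. It measures at flagged times and at all positive multiples of $h$. It sets $u_t=-\xi_t$ at flagged times and $u_t=0$ otherwise. This is a valid strategy: the regular measurements and the known controls reveal every $\xi_s$ with $s\le t-h$ before time $t$.

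**Lemma 3.** *Let $\sigma$ be scheduled, with $N_t$ measurements in the window of time $t$. Then*
$$\mathbb E\|z_t\|^2\ge\Gamma\,(1-2N_t/S)\qquad(t>LS).\tag{4}$$
*Let $\pi$ be a flag strategy with $\mathbb E\|z_t\|^2\le\gamma$ and $1/h+\mathbb P(t\text{ is flagged})\le r$ for all $t$.*

1. *Suppose $\kappa\gamma\le(1-2\eta)\Gamma$ and $\beta^{LS+1}=1-\eta$, where $0<\eta<\frac12$. Then $J(\sigma)\le\kappa J(\pi)$ implies $N(\sigma)\ge\frac{\eta}{2Lr}N(\pi)$.*
2. *Suppose $O=2L\Gamma$ and $\beta^{LS+1}=\frac12$. Then $F(\sigma)\ge(2\gamma/\Gamma+4Lr)^{-1}F(\pi)$.*

*Proof.* See Appendix D.

### D. The Sharp Exponents

**Theorem 2.** *Fix $\kappa>1$ and let $n\to\infty$.*

1. *$M_{\rm G}(n,\kappa)=n^{1/\kappa+o(1)}$.*
2. *If $m^2<\kappa<(m+1)^2$ for an integer $m\ge1$, then $M_{\rm all}(n,\kappa)=\Theta(n^{1/m})$, with constants depending only on $\kappa$.*

*Proof.* See Appendix E.

Letting $\kappa$ grow with $n$ gives bounds on the total cost.

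**Corollary 1.** *As $n\to\infty$,*
$$\mathcal R_{\rm all}(n)=\Theta\!\left(\Big(\frac{\ln n}{\ln\ln n}\Big)^2\right),\qquad \Omega(\sqrt{\ln n})\le\mathcal R_{\rm G}(n)\le O\!\left(\frac{\ln n}{\ln\ln n}\right).$$

*Proof.* See Appendix F.

The grid in (2) need not be evenly spaced. For long-run averages, defined as upper limits of time averages of expectations, even spacing suffices.

**Corollary 2.** *Let $\|\cdot\|$ be a norm and $(A,B)$ stabilizable. Let $\pi$ have finite average control cost $\bar J$ and average measurement rate $\bar r>0$. With $\kappa,\epsilon$ as in Theorem 1, put $T=\lceil\epsilon/\bar r\rceil$. Then the infimum of the average control cost, over strategies that measure every $T$ steps, is at most $\kappa\bar J$. The exponents in Theorem 2 are also optimal for the ratio of rates in this setting.*

*Proof.* See Appendix G.

**Remark 3.** For a known $x_0\ne0$, subtract the noise-free trajectory $(\lambda-1)\mathbb E z_t$ from the one in Theorem 1. The result starts at $x_0$ and has cost factor at most $(2\sqrt\kappa-1)^2$. We claim exact exponents only for $x_0=0$.

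## IV. Examples

Two instances of (3), called **sys1** and **sys2**, attain the exponents. In both, the adaptive controller cancels the rest of a chain once its beginning has gone badly. A fixed schedule cannot know which chains these will be.

**sys1 (Gaussian noise).** Let $d=1$, $c_j=1$ and $\xi_t\sim\mathcal N(0,1)$. Flag $t$ when
$$\sum_{j=1}^{L-1}|\xi_{t-jh}|>y:=\sqrt{2L\ln(2^Lh)}.$$
A union bound over signs shows that this has probability at most $2^Le^{-y^2/(2L)}=1/h$.

Consider the last unflagged time $s$ of a chain. The earlier terms sum to at most $y$ and the later terms vanish, so the score is at most $y+|\xi_s|$. If there is no such time, the score is zero. Over a window, $\mathbb P(\max_s\xi_s^2>a)\le2LSe^{-a/2}$. Integrating gives $\mathbb E\max_s\xi_s^2\le2\ln(2LS)+2$.

An uncontrolled score is at least $\sum_j\xi_j\sim\mathcal N(0,L)$. The maximum of $k$ independent standard Gaussians is $(1+o(1))\sqrt{2\ln k}$ in probability. Lemma 3 therefore applies with
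$$r=\frac2h,\qquad \gamma=\Big(y+\sqrt{2\ln(2LS)+2}\Big)^2,\qquad \Gamma\ge(2-o(1))L\ln S,\tag{5}$$
where $o(1)\to0$ as $S\to\infty$, uniformly in $L$.

**sys2 (rare disturbances).** Let $d=2$, $L=m+1$ and $S=2gh^m$ for an integer $g\ge1$. The first coordinate of $\xi_t$ equals $1$ or $-1$ with probability $1/(2h)$ each, and $0$ otherwise. The second is an independent fair sign. Let $c_1,\dots,c_m$ select the first coordinate and $c_L$ the second.

Flag $t$ when one of $\xi_{t-h},\dots,\xi_{t-mh}$ has a nonzero first coordinate. This has probability at most $m/h$. Each chain then has at most one nonzero term, so its score is at most $1$. An uncontrolled score equals $L$ with probability $h^{-m}$. Hence the dimension is $4gLh^m+4$, and
$$r=\frac Lh,\qquad\gamma=1,\qquad\Gamma\ge L^2(1-e^{-g}).\tag{6}$$

A last example shows that convexity and symmetry of the cost alone give no bound in terms of dimension.

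**Proposition 1.** *For every $K$ there is a plant (1) with $q=2$, $p=1$ and Gaussian noise, together with a discount, a price and a nonnegative even convex stage cost in place of $\|z\|^2$, with the following property. Some $\pi$ with $0<F(\pi)<\infty$ satisfies $F(\sigma)\ge K\,F(\pi)$ for every scheduled $\sigma$.*

*Proof.* See Appendix H.

## V. Conclusions

The exact optimality of a fixed schedule in [1] relies on the quadratic cost. For squared seminorms and zero initial state, staying within a constant factor of the control cost can require polynomially more measurements. We found the exponent for Gaussian noise, and for general noise when $\sqrt\kappa$ is not an integer.

Three questions remain. The first is the true order of $\mathcal R_{\rm G}(n)$. The second is the behavior of $M_{\rm all}$ at the jumps $\kappa=4,9,\dots$. The third is whether the exponents change for a nonzero initial state.

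## Appendix

### A. Proof of Lemma 1

For a finite block $k$, let $W_k$ be its noise and let $e_k=\sum_{t_k\le s<t_{k+1}}A^{t_{k+1}-1-s}Cw_s$. At time $t_{k+1}$ the controller computes $e_k$ from its measurements and controls. Using its seed, it draws $W_k^\circ$ from the conditional law of $W_k$ given $e_k$. It then uses $W_k^\circ$ in place of $W_k$ in all later controls.

A completed block enters later states only through $e_k$ and the controls, and $W_k^\circ$ gives the same $e_k$. So for $t$ in block $k$, the new $z_t$ is the original function evaluated at $(W_0^\circ,\dots,W_{k-1}^\circ,w_{t_k},\dots,w_{t-1})$. This tuple has the law of $w_{<t}$. ∎

### B. Proof of Lemma 2

Let $k(s)$ be the block of $s$. Run $\pi$ on the noise $w$ and define the deterministic matrices
$$G_{t,s}=\frac{\mathbb E[\theta_{k(s)}z_tw_s']}{\mathbb E\theta_{k(s)}},$$
with state part $G^x_{t,s}$ and control part $G^u_{t,s}$.

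By (Q), $G_{t,s}=0$ for $t\le s$, and $G^u_{t,s}=0$ for $t<t_{k(s)+1}$. Also, $\mathbb E[\theta_{k(s)}w_tw_s']$ equals $\mathbb E\theta_{k(s)}$ times the identity if $t=s$, and zero otherwise. Thus (1) gives
$$G^x_{t+1,s}=AG^x_{t,s}+BG^u_{t,s}+\mathbf 1_{\{t=s\}}C.$$

It follows that
$$\zeta_t=\sum_{s<t}G_{t,s}\,\ell_{k(s)}w_s$$
is a trajectory from the origin driven by the noise $\ell_{k(t)}w_t$. Its control in block $k$ depends only on $w_{<t_k}$. Hence $\tilde z=\bar z+\zeta$ obeys the dynamics in (1), and Lemma 1 applies to it.

By John's theorem [13], applied modulo the kernel of the seminorm, there is a matrix $H$ with $\|z\|\le|Hz|\le\sqrt n\,\|z\|$ for all $z$. The terms of $\zeta_t$ are martingale differences, so
$$\mathbb E\|\zeta_t\|^2\le\mathbb E|H\zeta_t|^2\le\delta\sum_{s<t}|HG_{t,s}|^2.$$

By (Q), the coordinates of the vectors $\theta_{k(s)}w_s/\sqrt{\mathbb E\theta_{k(s)}}$, $s\ge0$, are orthonormal random variables. Bessel's inequality gives
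$$(1-\epsilon)\sum_{s<t}|HG_{t,s}|^2\le\sum_{s<t}\mathbb E\theta_{k(s)}\,|HG_{t,s}|^2\le\mathbb E|Hz_t|^2\le n\,\mathbb E\|z_t\|^2.$$
The triangle inequality finishes the proof. ∎

### C. Proof of Theorem 1

Here $w$ is the true noise. Each simulated copy $j$ of $\pi$ has its own seed and an auxiliary noise sequence $\hat w^j$ with the law of $w$. All of these are independent. Thus $\mathbb E[\cdot\mid w]$ is integration over the seeds and auxiliary noises. Superscripts denote copies.

**Part 1.** Construct $m$ copies block by block. By (Q), the indicators $\theta_k^j$ are determined before the noise of block $k$ is assigned. Put
$$\chi_k^j=\theta_k^j\prod_{l<j}(1-\theta_k^l),\qquad w_t^j=\chi_k^jw_t+(1-\chi_k^j)\hat w_t^j\quad(t\text{ in block }k).$$
So the first quiet copy receives the true noise.

Given the past, the copies receive $m$ distinct members of $m+1$ independent, identically distributed noise blocks. They are therefore independent realizations of $\pi$.

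Let $\bar z_t=\sum_j\mathbb E[z_t^j\mid w]$, so that $\lambda=m$. For $t$ in block $k$, the control $u_t^j$ depends on $w$ only through $w_{<t_k}$. Indeed, if $\chi_k^j=1$ this follows from (Q), and otherwise the copy receives no true noise in that block. Hence $\bar u_t$ is a function of $w_{<t_k}$.

The auxiliary noise has zero mean, so
$$\sum_j\mathbb E[w_t^j\mid w]=(1-\ell_k)w_t,\qquad \ell_k=\mathbb P(\theta_k^1=\dots=\theta_k^m=0\mid w).$$
Here $\ell_k$ is a function of $w_{<t_k}$, and $\mathbb E\ell_k^2\le\mathbb E\ell_k\le\epsilon^m$. Lemma 2 and Jensen's inequality give
$$\|\tilde z_t\|_{L^2}\le\big(m+\sqrt{2n\epsilon^m}\big)\|z_t\|_{L^2}\le\sqrt\kappa\,\|z_t\|_{L^2}.$$

**Part 2.** Put $\lambda=(1-\eta)\sqrt\kappa$ and $\rho=1/((1-\eta)\lambda)\le1$. Construct one copy block by block. Once the earlier blocks are fixed, define
$$\varphi_k=\mathbb P(\theta_k^1=0\mid w),\qquad \ell_k=\mathbf 1_{\{\varphi_k>\eta\}}.$$
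Both are functions of $w_{<t_k}$. Set $\rho_k=0$ if $\ell_k=1$, and $\rho_k=\theta_k^1/(\lambda(1-\varphi_k))$ otherwise. Then $0\le\rho_k\le\rho$. In block $k$, drive the copy by
$$w_t^1=\rho_kw_t+\sqrt{1-\rho_k^2}\;\hat w_t^1.$$
Given the past, this is standard Gaussian, so the copy is a realization of $\pi$.

Let $\bar z_t=\lambda\,\mathbb E[z_t^1\mid w]$. Since $\rho_k=0$ unless the copy is quiet, $\bar u_t$ is a function of $w_{<t_k}$, as in Part 1. Moreover,
$$\lambda\,\mathbb E[w_t^1\mid w]=\lambda\,\mathbb E[\rho_k\mid w]\,w_t=(1-\ell_k)w_t.$$
It remains to bound $\delta_k=\mathbb E\ell_k=\mathbb E\ell_k^2$.

We use Nelson's inequality [14] in the following form. Let $X,\hat X$ be independent standard Gaussian vectors and $Y=cX+\sqrt{1-c^2}\,\hat X$, where $0\le c\le1$. If $a,b>1$ and $c^2\le(a-1)(b-1)$, then for nonnegative $f,g$,
$$\mathbb E[f(Y)g(X)]\le(\mathbb E f(Y)^a)^{1/a}(\mathbb E g(X)^b)^{1/b}.$$

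Take $a=1/\eta$ and $b=1+\rho^2/(a-1)$. For $0\le t\le t_k$, set
$$f_t=\mathbb E[1-\theta_k^1\mid\text{seed},w^1_{<t}]^{1/a},\qquad g_t=\mathbb E[\ell_k\mid w_{<t}]^{1/b}.$$
Then $f_t$ is the Gaussian $L^a$ norm of $f_{t+1}$ in the argument $w_t^1$. Likewise, $g_t$ is the Gaussian $L^b$ norm of $g_{t+1}$ in the argument $w_t$.

Condition on the seed, $w_{<t}$ and $\hat w^1_{<t}$. The correlation of $w_t^1$ and $w_t$ is then a fixed number in $[0,\rho]$. Nelson's inequality shows that $f_tg_t$ is a supermartingale. Using Jensen's inequality over the seed in the last step,
$$\eta\,\delta_k\le\mathbb E[\varphi_k\ell_k]=\mathbb E[(1-\theta_k^1)\ell_k]=\mathbb E[f_{t_k}g_{t_k}]\le\mathbb E[f_0g_0]\le\epsilon^{1/a}\delta_k^{1/b}.$$

We have $\epsilon^{1/a}\le\eta$ and $b/(b-1)\ge(a-1)/\rho^2$. Therefore
$$\delta_k\le\Big(\frac{\epsilon^{\eta}}{\eta}\Big)^{(a-1)/\rho^2}=\big(\epsilon\,\eta^{-1/\eta}\big)^{(1-\eta)^5\kappa}=\frac{\eta^2}{2n}.$$
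Since $\epsilon\le\frac12$, Lemma 2 gives $\|\tilde z_t\|_{L^2}\le(\lambda+\eta)\|z_t\|_{L^2}\le\sqrt\kappa\,\|z_t\|_{L^2}$. ∎

### D. Proof of Lemma 3

If $\phi$ is nonnegative, even and convex, $\xi$ is symmetric and $u$ is fixed, then
$$\mathbb E\phi(\xi+u)=\tfrac12\mathbb E[\phi(\xi+u)+\phi(\xi-u)]\ge\mathbb E\phi(\xi).\tag{7}$$

Inequality (4) is trivial if $N_t>S/2$. Otherwise choose $\lceil S/2\rceil$ chains that contain no measurement time. The square of their largest score is convex and even in each $v_s$ separately.

At each time $s$ in these chains, $\xi_s$ is independent of $(u_s,v_{<s})$. Apply (7) conditionally at the last such time, and integrate out $\xi_s$. The resulting function is still convex and even in each remaining argument. Continuing backwards replaces all the $v_s$ by independent noises without increasing the expectation. The final value is $\Gamma$, which proves (4).

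Each measurement lies in the windows of $LS$ later times, so $\sum_t\beta^tN_t\le LS\,N(\sigma)$. Summing (4) gives
$$J(\sigma)+2L\Gamma\,N(\sigma)\ge\frac{\Gamma\beta^{LS+1}}{1-\beta}.\tag{8}$$

Since $\sum_{k\ge1}\beta^{kh}\le1/(h(1-\beta))$, the flag strategy has $N(\pi)\le r/(1-\beta)$. It also has $J(\pi)\le\gamma/(1-\beta)$.

In case 1, (8) gives $2L\,N(\sigma)\ge\eta/(1-\beta)\ge\eta N(\pi)/r$. In case 2, (8) reads $(1-\beta)F(\sigma)\ge\Gamma/2$, while $(1-\beta)F(\pi)\le\gamma+2L\Gamma r$. ∎

### E. Proof of Theorem 2

Theorem 1 and (2) bound the measurement factor by $1/\epsilon$. This proves both upper bounds, since $\eta$ can be arbitrarily small in the Gaussian case.

For the Gaussian lower bound, fix $0<\alpha<1/\kappa$. Choose $L$ with $\kappa(\sqrt\alpha+L^{-1/2})^2<1$. In **sys1**, take $h=\lceil n^\alpha\rceil$ and let $S$ be the largest multiple of $h$ with $LS+2\le n$. Then $\ln S\sim\ln n$, and (5) gives
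$$\frac\gamma\Gamma\le(1+o(1))\frac{\big(\sqrt{2L\alpha\ln n}+\sqrt{2\ln n}\big)^2}{2L\ln n}=\big(\sqrt\alpha+L^{-1/2}\big)^2+o(1).$$
So Lemma 3(1) applies with a fixed $\eta>0$ for all large $n$. It gives $M_{\rm G}(n,\kappa)\ge\eta n^\alpha/(4L)$. Now let $\alpha\uparrow1/\kappa$.

For general noise, use **sys2** with $L=m+1$. Fix $g$ so that $\kappa<L^2(1-e^{-g})$, and take
$$h=\Big\lfloor\Big(\frac{n-4}{4gL}\Big)^{1/m}\Big\rfloor.$$
By (6), Lemma 3(1) applies with a fixed $\eta>0$. It gives $M_{\rm all}(n,\kappa)\ge\eta h/(2L^2)=\Omega(n^{1/m})$. ∎

### F. Proof of Corollary 1

Theorem 1 and (2) give $F(\sigma)\le\max\{\kappa,1/\epsilon\}F(\pi)$. Let $n$ be large.

- For general noise, take $m=\lceil\ln(2n)/\ln\ln(2n)\rceil$ and $\kappa=(m+1)^2$. Then $1/\epsilon\le\ln(2n)$.
- For Gaussian noise, take $\eta=\frac12$ and $\kappa=64\ln(8n)/\ln\ln(8n)$. Then $1/\epsilon=4(8n)^{32/\kappa}=4\sqrt{\ln(8n)}$.

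The lower bounds follow from Lemma 3(2).

In **sys2**, take $g=1$ and $h=L^4$. Then $\Gamma\ge L^2/2$ and $r=L^{-3}$, so the ratio is at least $L^2/8$. The dimension is $4L^{4L-3}+4$, which allows $L=\Omega(\ln n/\ln\ln n)$.

In **sys1**, take $L=\lfloor\sqrt{\ln n}\rfloor$, $h=L^2$ and the largest admissible $S$. Then $\gamma=O(\ln n)$, $\Gamma=\Omega(L\ln n)$ and $4Lr=8/L$. The ratio is $\Omega(L)$. ∎

### G. Proof of Corollary 2

Fix $\delta>0$ with $(T-1)(\bar r+\delta)\le\epsilon$, and a multiple $U$ of $T$. Watch $\pi$ from a time chosen uniformly in $\{0,\dots,U'-1\}$. Include that time and the earlier noise in the seed.

For large $U'$, the shifted strategy has $\mathbb E\|z_t\|^2\le\bar J+\delta$ and $\mathbb E i_t\le\bar r+\delta$ for all $t\le U$. The multiples of $T$ up to $U$, followed by all later integers, form an $\epsilon$-grid for it. Theorem 1 gives a strategy on this grid with a deterministic initial state $x^*$ and
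$$\mathbb E\|\tilde z_t\|^2\le\kappa(\bar J+\delta)\qquad(0\le t\le U).$$
Since $\|\cdot\|$ is a norm, $|x^*|$ and $\mathbb E|\tilde x_U|^2$ are bounded independently of $U$.

Restart this strategy every $U$ steps. Each start creates a state mismatch, equal to $-x^*$ the first time and $\tilde x_U-x^*$ afterwards. The controller knows the mismatch. It superimposes the noise-free trajectory that starts there under a fixed stabilizing feedback, which requires no measurements.

These corrections decay geometrically, so their sum has average squared norm $O(1/U)$. By the triangle inequality, the average cost is at most $\big(\sqrt{\kappa(\bar J+\delta)}+O(U^{-1/2})\big)^2$. Let $U\to\infty$ and then $\delta\to0$.

For optimality, take the stable plants of Appendix E, where $\kappa\gamma\le(1-2\eta)\Gamma$. Add a small multiple of $|z|$ to the seminorm to make it a norm. Inequality (4) remains true. The flag strategy has bounded second moments, so for a small enough multiple it satisfies $\kappa\bar J\le(1-\eta)\Gamma$. Its rate is $\bar r\le r$.

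Averaging (4), every strategy of period $T$ costs at least $\Gamma(1-2L/T)$. A cost factor $\kappa$ thus requires $1/T\ge\eta/(2L)$. The ratio of rates is at least $\eta/(2Lr)$, as in Appendix E. ∎

### H. Proof of Proposition 1

Fix an integer $h\ge2$ and let $\beta^{2h}=\frac12$. With $w_t$ standard Gaussian in $\mathbb R^2$, take the state $(\xi_t,s_t)$ with
$$\xi_{t+1}=w_t^{(1)},\qquad s_{t+1}=\beta s_t+\sqrt{1-\beta^2}\,w_t^{(2)}.$$
Let the stage cost be $(|\xi_t+u_t|+|s_t|-b)_+^2$, where $b>0$.

For standard Gaussian $Z$, put $\psi_b(v)=\mathbb E(\sqrt v\,Z-b)_+^2$. This increases with $v$, and $\ln\psi_b(v)\sim-b^2/(2v)$ as $b\to\infty$. Set $O=\psi_b(7/4)$.

Consider a scheduled $\sigma$ and a time $t\ge2h$, so that $\operatorname{Var}s_t\ge3/4$. If $\sigma$ measures at $t$, it pays $O$. Otherwise $\xi_t$ is independent of $(u_t,s_t)$, and (7) bounds the expected stage cost below by $\mathbb E(\xi_t+s_t-b)_+^2\ge O$. Hence $(1-\beta)F(\sigma)\ge O/2$.

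Let $\pi$ measure at each positive multiple $\tau$ of $h$. If $|s_\tau|>\sqrt h$, it also measures and sets $u_t=-\xi_t$ throughout $(\tau,\tau+h]$. At all other times $u_t=0$. Chebyshev's inequality gives $(1-\beta)N(\pi)\le2/h$.

For a multiple $\tau\ge0$ of $h$ and $t\in(\tau,\tau+h]$, write $s_t=\beta^{t-\tau}s_\tau+e_t$. Here $e_t$ is centered Gaussian, has variance at most $\frac12$, and is independent of $\xi_t$. The quantity $|\xi_t+u_t|+|s_t|$ equals $|s_t|$ when $\pi$ cancels. Otherwise it is at most $\sqrt h+|\xi_t|+|e_t|$. Summing over signs, the expected stage cost is at most
$$2\psi_b(1)+4\psi_{b-\sqrt h}(3/2).$$
Since $3/2<7/4$, this is at most $O/h$ for large $b$. Then $(1-\beta)F(\pi)\le3O/h$, so $F(\sigma)\ge(h/6)F(\pi)$. Take $h\ge6K$. ∎
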